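# Memoryless Sequences and the Isomorphism Problem for Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call two random walks isomorphic if an invertible stationary code carries the symbols driving one to the symbols driving the other, in such a way that the distance between the walks stays bounded in probability. It is shown that walks in $\mathbb R^d$ driven by i.i.d. symbols from finite alphabets are isomorphic if and only if they have the same entropy, mean and covariance, and their steps span the same closed coset. A corresponding criterion is given for non-invertible codes. Both criteria apply to every individual finite-alphabet sequence that is memoryless, in the sense that no Markov forecast of the next letter outperforms a constant one. It is further shown that real, non-lattice Hölder functions of Gibbs processes are classified by entropy, mean and variance. Applications to random walks in random scenery and to ideal codeword lengths are given.

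**Key words and phrases.** Individual sequence, memoryless, sliding block code, random walk, isomorphism, coboundary.

## 1 Introduction

A sequence that cannot be predicted must behave in some respects like a random one. Nobel [17] made this precise for memoryless sequences, those on which no Markov prediction scheme improves on a constant. Three numbers emerge from his analysis: a centering constant, which governs the law of large numbers; a variance, which governs the sliding block central limit theorem; and an entropy, which governs compressibility.

Do the sums of a memoryless sequence carry any further information? To pose this question we must say when two sequences are the same. We identify them if each can be recovered from the other by sliding block codes, and if their sliding block sums differ by an amount that does not grow with the block length. The second requirement is severe, since sums of $m$ terms fluctuate on the scale $\sqrt m$.

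We show that, for finite alphabets, the three numbers and one arithmetic invariant form a complete list. In particular, skewness and the higher moments are not invariants. The underlying stochastic result extends Ornstein's isomorphism theorem from independent sequences to the random walks they drive.

### 1.1 Memoryless Sequences

Let $\mathbf x=x_1,x_2,\ldots$ take values in a finite alphabet $\mathcal A$, and write $x_i^j=x_i,\ldots,x_j$. Probability vectors are assumed to be strictly positive.

**Definition:** The sequence $\mathbf x$ is *memoryless with law $p$* if, for every $a\in\mathcal A$, $k\ge0$ and $F:\mathcal A^k\to\mathbb R$,
$$\liminf_{n\to\infty}\frac1n\sum_{i=k+1}^n\Big[\big(F(x_{i-k}^{i-1})-I\{x_i=a\}\big)^2-\big(p(a)-I\{x_i=a\}\big)^2\Big]\ \ge\ 0 .$$

For binary sequences this is the definition of [17]. For larger alphabets it is stronger, since it concerns every letter and not only the mean.

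The condition holds if and only if every word $w$ has limiting frequency $\prod_jp(w_j)$. Indeed, as in [17], the choice $F=p(a)+tI\{\cdot=w\}$, with $t$ small and of either sign, shows that the frequency of $wa$ is asymptotically $p(a)$ times that of $w$. The converse is immediate.

Let $\overline{\mathrm{dens}}$ denote upper density, and let $\mathbf y$ take values in a finite alphabet $\mathcal B$. Say that $\mathbf y$ is *decodable from* $\mathbf x$ if
$$\inf_{k,F}\ \overline{\mathrm{dens}}\,\{i:F(x_{i-k}^{i+k})\ne y_i\}=0 .$$
Given $f:\mathcal A\to\mathbb R^d$ and $g:\mathcal B\to\mathbb R^d$, say that $(\mathbf y,g)$ *shadows* $(\mathbf x,f)$ if
$$\lim_{r\to\infty}\ \sup_{m\ge1}\ \overline{\mathrm{dens}}\,\Big\{i:\Big|\sum_{j=1}^m f(x_{i+j})-\sum_{j=1}^m g(y_{i+j})\Big|>r\Big\}=0. \tag{1}$$

### 1.2 Sources and Sum-Preserving Codes

Let $\tau$ be the shift. A *source* $(X,f)$ is a two-sided stationary ergodic process $X$ with finite alphabet $\mathcal A$, together with a function $f:\mathcal A^{\mathbb Z}\to\mathbb R^d$ that is continuous on the support of $X$. Its walk is $S_n=\sum_{i=1}^nf(\tau^iX)$.

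The source is *memoryless* if $X$ is i.i.d. and $f$ depends only on $X_0$. In this case let $\mu_f$ and $\Sigma_f$ be the mean and covariance of $f(X_0)$. Let $\Lambda_f$ be the smallest coset of a closed subgroup of $\mathbb R^d$ that contains $f(\mathcal A)$. When $d=1$ it is a point, an arithmetic progression, or all of $\mathbb R$.

**Definition:** A *sum-preserving code* from $(X,f)$ to $(Y,g)$ is a measurable shift-commuting map $\phi$ such that $\phi(X)$ has the law of $Y$ and, for some measurable $u$,
$$f(\tau X)-g(\tau\phi(X))=u(\tau X)-u(X)\quad\text{a.s.} \tag{2}$$
The sources are *isomorphic* if there is such a code that is almost surely invertible.

Condition (2) holds exactly when the difference of the two walks is bounded in probability (Lemma 1).

### 1.3 Overview of Some Related Work

Frongillo and Nobel [8] extended the theory of memoryless sequences to general losses. Weiss [24] gives a broad account of the passage between individual sequences and stationary processes.

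When $f=g=0$, our criteria reduce to the factor theorem of Sinai and the isomorphism theorem of Ornstein; see [18]. Rudolph [20] classified isometric extensions of Bernoulli shifts, where the fibre is compact and variance plays no role. The closest result we know for unbounded walks is that of Aaronson and Keane [1]. They showed that aperiodic recurrent walks on $\mathbb Z$ with a finite seventh moment are isomorphic as infinite measure preserving transformations. Such isomorphisms need not commute with translations of the walk, and they preserve neither the entropy nor the variance of the steps.

Komlós, Major and Tusnády [14] coupled walks having exponential moments to Brownian motion with error $O(\log n)$; see also [15]. Rudolph [21] used stationary couplings with polynomial error to extend Kalikow's theorem [13] that random walk in random scenery is not Bernoulli. These approximation results provide neither an error that is bounded in probability nor an invertible code. Austin [2] found an isomorphism invariant for walks in random scenery. Section 3.2 gives a result in the opposite direction.

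Our proof borrows three ideas: the dyadic scheme of [14], Marton's sequential conversion of entropy bounds into couplings [16], and the Baire category method of Burton and Rothstein [5], for which see also [4]. The main new step is Proposition 1, which repairs an approximately sum-preserving code at all scales at once.

### 1.4 Outline

Section 2 states the principal results. Section 3 contains examples and applications. The proofs are in Section 4.

## 2 Overview of Principal Results

### 2.1 Classification of Random Walks

Write $h(X)$ for the entropy rate of $X$.

**Theorem 1** *Let $(X,f)$ and $(Y,g)$ be memoryless sources with steps in $\mathbb R^d$.*

*(a) There is a sum-preserving code from $(X,f)$ to $(Y,g)$ if and only if*
$$h(X)\ge h(Y),\qquad \mu_f=\mu_g,\qquad \Sigma_f=\Sigma_g,\qquad \Lambda_f\subseteq\Lambda_g . \tag{3}$$

*(b) The sources are isomorphic if and only if equality holds throughout (3).*

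*In both cases $u$ may be taken with values in the group $\Lambda_g-\Lambda_g$.*

**Remark:** The function $u$ is unbounded unless $f(X_0)$ and $g(Y_0)$ have the same law. For if $u$ is bounded, the $n$th powers of their moment generating functions have a ratio bounded in $n$, and so the functions agree.

### 2.2 Individual Sequences

The classification holds for every memoryless sequence, with no exceptional set.

**Theorem 2** *Let $(X,f)$ and $(Y,g)$ be memoryless sources with letter distributions $p$ and $q$, and let $\mathbf x$ be any memoryless sequence with law $p$. Then (3) holds if and only if there is a memoryless sequence $\mathbf y$ with law $q$ that is decodable from $\mathbf x$ and is such that $(\mathbf y,g)$ shadows $(\mathbf x,f)$. One can require in addition that $\mathbf x$ be decodable from $\mathbf y$ if and only if equality holds throughout (3).*

### 2.3 Sources with Memory

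Call $(X,f)$ a *Gibbs source* if the law of $X$ is the equilibrium state of a Hölder potential on a mixing subshift of finite type, and $f$ is real valued and Hölder. Real functions of irreducible aperiodic finite Markov chains are examples.

The source is *non-lattice* if the equation $e^{isf}=c\,(\psi\circ\tau)/\psi$ has no solution with $s\ne0$ real, $c$ constant, and $\psi$ continuous of modulus one. Its variance is $\sigma^2=\lim n^{-1}\mathrm{Var}(S_n)$.

**Theorem 3** *Suppose that each of two real valued sources is either a non-lattice Gibbs source or a memoryless source with $\Lambda=\mathbb R$. They are isomorphic if and only if they have the same entropy, mean and variance. In particular, every non-lattice Gibbs source is isomorphic to a memoryless source.*

## 3 Examples and Applications

### 3.1 Three-Letter Examples

The uniform distributions on $\{0,4,5\}$ and $\{1,2,6\}$ have mean $3$, variance $14/3$ and coset $\mathbb Z$. Their walks are isomorphic, although the third central moments are $-6$ and $6$.

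The uniform distributions on $\{-7,0,7\}$ and $\{-8,3,5\}$ also share their entropy, mean and variance, but their cosets are $7\mathbb Z$ and $\mathbb Z$. There is a sum-preserving code from the first to the second, and none in the other direction.

### 3.2 Random Walks in Random Scenery

Let $R=(R^v)$ be a measure preserving action of $\mathbb R^d$ on a probability space, or of $\mathbb Z^d$ if $f$ takes values there. The associated *walk in random scenery* is the transformation
$$R_f(x,\omega)=(\tau x,R^{f(\tau x)}\omega).$$

**Corollary 1** *(a) If two memoryless sources have the same entropy, mean, covariance and coset, then $R_f$ and $R_g$ are isomorphic for every $R$.*

*(b) Let two sources as in Theorem 3 have mean zero, equal entropy, and variances $\sigma^2$ and $\sigma'^2$. If $R$ and $R'$ are Bernoulli flows with $\sigma h(R)=\sigma'h(R')$, then $R_f$ and $R'_g$ are isomorphic.*

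**Proof:** By (2), the map $(x,\omega)\mapsto(\phi(x),R^{-u(x)}\omega)$ conjugates $R_f$ to $R_g$. This gives (a). For (b), divide $f$ and $g$ by $\sigma$ and $\sigma'$, and speed up the flows by the same factors. The new flows have equal entropy and are therefore isomorphic [18]. Now apply Theorem 3 and the same conjugacy. ∎

Austin [2] showed that, over a fixed centered Gibbs source satisfying an invariance principle for occupation measures, $h(R)$ is an isomorphism invariant of $R_f$. Part (b) shows that for non-lattice sources and Bernoulli sceneries there is no invariant beyond $h(X)$ and $\sigma h(R)$.

### 3.3 Codeword Lengths

Taking $f=-\log p$ and $g=-\log q$ in Theorem 1 gives the following.

**Corollary 2** *Two finite-alphabet i.i.d. processes admit an isomorphism under which $\log p(X_1^n)-\log q(Y_1^n)$ is bounded in probability if and only if $-\log p$ and $-\log q$ have the same mean, variance and coset.*

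Parry [19] showed that finitary isomorphisms with finite expected code lengths have this property. Schmidt [22] showed that those exist only when $q$ is a permutation of $p$. Harvey and Peres [10] showed that the variance of $-\log p$ is preserved under a weaker moment condition on the code.

## 4 Proofs of Principal Results

Logarithms are natural, and $d_{TV}(V,V')$ is the total variation distance between the laws of $V$ and $V'$. We use basic entropy inequalities [6] freely. For jointly stationary finite valued processes we also use the standard identities (see [7])
$$h(V\mid V'):=h(V,V')-h(V')=\inf_m\tfrac1mH(V_1^m\mid V_1'^{\,m})=\lim_m\tfrac1mH(V_1^m\mid V'). \tag{4}$$

### 4.1 Regular Sources

Fix a group $G=\mathbb Z^{d_1}\times\mathbb R^{d_2}$ with $d=d_1+d_2\ge1$, a vector $\mu$, and a positive definite matrix $\Sigma$. Let $\varphi_n$ be the density of $\mathcal N(n\mu,n\Sigma)$, and let $Q_\delta=\{0\}^{d_1}\times[0,\delta)^{d_2}$.

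**Definition:** A source $(X,f)$ is *admissible* if it satisfies (R1) and (R2) below. It is *regular* if it satisfies all four conditions.

- **(R1)** The function $f$ takes values in $G$ and depends only on $X_{-\infty}^0$. If $\omega_k$ is its largest variation between points of the support that agree in coordinates $-k+1,\ldots,0$, then $\sum_k\omega_k<\infty$.
- **(R2)** $Ef=\mu$ and $n^{-1}\mathrm{Cov}(S_n)\to\Sigma$. Given almost any value of $X_{-\infty}^0$, the sum $S_n$ can be coupled to $\mathcal N(n\mu,n\Sigma)$ with expected distance at most $Cn^{1/4}$, for a fixed constant $C$.
- **(R3)** The mutual information between $X_{-\infty}^0$ and $X_\ell^\infty$ tends to zero as $\ell\to\infty$.
- **(R4)** For each $\delta>0$ there are constants $\epsilon_\ell\to0$ with the following property. For $t\in\{\ell,2\ell\}$ and almost every value of the symbols outside $[1,\ell]$, there is $z\in\mathbb R^d$ such that
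$$P(S_t\in v+Q_\delta\mid X_i,\ i\notin[1,\ell])\le\delta^{d_2}\varphi_\ell(v-z)+\epsilon_\ell\,\ell^{-d/2}\quad\text{for all }v\in G.$$

The existence statements in Section 2 follow from one general result.

**Theorem 4** *Let $(X,f)$ be admissible and $(Y,g)$ regular, for the same $G,\mu,\Sigma$. If $h(X)\ge h(Y)$, there is a sum-preserving code from $(X,f)$ to $(Y,g)$ with $G$-valued $u$. If both sources are regular and $h(X)=h(Y)$, the code may be taken invertible.*

We will study jointly stationary processes $(X,Y,U)$ satisfying
$$f(\tau^iX)-g(\tau^iY)=U_i-U_{i-1}\qquad(i\in\mathbb Z). \tag{5}$$
The following well known fact connects them with codes.

**Lemma 1** *Let $Y=\phi(X)$, with $\phi$ shift-commuting. If (5) has a jointly stationary solution $U$, then (2) holds, and $u$ may be taken $G$-valued when $U$ is. Such a $U$ exists if and only if the difference of the walks is bounded in probability.*

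**Proof:** Let $u(X)$ be the coordinatewise least median of $U_0$ given $X$. Since $U_1-U_0$ is a function of $X$, (2) follows.

If (5) holds, the differences $D_n=U_n-U_0$ of the walks are tight. Conversely, suppose that the $D_n$ are tight. Shift $(X,Y,D)$ by a time uniform on $\{1,\ldots,N\}$. Any weak limit point as $N\to\infty$ is a stationary solution of (5). ∎

### 4.2 Refining a Coupling

For a finite valued random vector $V=(V_1,\ldots,V_n)$, let
$$\mathcal T(V)=\frac1n\Big[\sum_kH(V_k)-H(V)\Big]\ \ge0 .$$

**Lemma 2** *Let $V,V'$ be two such vectors, and let $\pi$ be a map applied coordinatewise. Every coupling of $\pi V$ and $\pi V'$ extends to a coupling of $V$ and $V'$ with*
$$\frac1n\sum_kP\{V_k\ne V_k',\ \pi V_k=\pi V_k'\}\le\sqrt{\mathcal T(V)}+\sqrt{\mathcal T(V')}+\frac2n\sum_kd_{TV}(V_k,V_k').$$

**Proof:** For $k=1,\ldots,n$ in turn, draw $(V_k,V'_k)$ from a maximal coupling of the law of $V_k$ given $(\pi V,V_1^{k-1})$ and the corresponding law of $V_k'$. This produces the correct marginals.

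Let $\kappa_k(z)$ be the law of $V_k$ given only that $\pi V_k=z$. The expected relative entropies of the conditional laws above with respect to $\kappa_k(\pi V_k)$ sum to
$$\sum_kH(V_k\mid\pi V_k)-H(V\mid\pi V)=n\mathcal T(V)-n\mathcal T(\pi V)\le n\mathcal T(V).$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{\mathcal T(V)}$. The same argument applies to $V'$. Finally, the triangle inequality gives
$$\sum_z\min\big(P\{\pi V_k=z\},P\{\pi V_k'=z\}\big)\,d_{TV}(\kappa_k(z),\kappa_k'(z))\le2\,d_{TV}(V_k,V_k').$$
Adding the three bounds proves the lemma. ∎

### 4.3 Coupling at Large Scales

Fix the two sources of Theorem 4, and constants $\alpha\in(0,1]$ and $M<\infty$. A *track* over $(X,f)$ is a stationary process $(X,W)$, possibly with further finite valued coordinates, such that
$$W_i\in G,\qquad|W_1-W_0|\le M,\qquad E|W_0|^\alpha\le M .$$
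Its steps and its walk are
$$\Gamma_i=f(\tau^iX)-W_i+W_{i-1},\qquad T_t=\Gamma_1+\cdots+\Gamma_t.$$
Tracks over $(Y,g)$ are defined in the same way. Each source is a track with $W=0$. Below, $C$ and $c$ are positive constants that depend only on the sources, $\alpha$ and $M$.

Let $N=2^J$. For $0\le t\le N$, let $v(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and put $s(t)=\lceil2^{v(t)/3}\rceil$. Take $\theta$ uniform on $Q_1$ and $\xi_t$ uniform on $\{0,\ldots,s(t)-1\}^d$, independent of each other and of the track. We observe the walk through
$$O_t=\lfloor\theta+T_t\rfloor+\xi_t ,$$
with integer parts taken coordinatewise. The noise is large only at rare times, but these are the times that matter at large scales.

For $0\le j\le J$ let $n_j=2^{J-j}$, and let $\Delta^j$ be the vector of increments
$$\Delta^j_k=O_{k2^j}-O_{(k-1)2^j},\qquad1\le k\le n_j .$$
At most $2n_j2^{-i}$ of the times $k2^j$ have $v=j+i$. Therefore
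$$\frac1{n_j}\sum_{k=0}^{n_j}s(k2^j)^2\le C\,2^{2j/3}. \tag{6}$$
Let $\gamma_j$ be the law of the integer part of a vector with density $\varphi_{2^j}$.

**Lemma 3** *The vector $\Delta^j$ can be coupled with a vector $Z$ of independent $\gamma_j$-distributed variables so that*
$$\frac1{n_j}\sum_kP\{\Delta^j_k\ne Z_k\}\le C2^{-cj}.$$
*Moreover $\mathcal T(\Delta^j)\le C2^{-cj}$.*

**Proof:** Put $L=2^j$, and suppose first that $W=0$. Let $a=(k-1)L$. Condition on $\theta$, on $X_{-\infty}^a$, and on the noise at times up to $a$. Then
$$\Delta_k^j=\lfloor\theta'+S_{a+L}-S_a\rfloor+\xi_{a+L}-\xi_a ,$$
where $\theta'\in Q_1$ and $\xi_a$ are known.

Translation by $w\in\mathbb Z^d$ moves the law of $\xi_{a+L}$ by at most $C|w|L^{-1/3}$ in total variation. By (R2), replacing the integer part above by a variable with law $\gamma_j$ therefore costs at most $CL^{-1/12}$. Translation by $w$ moves $\gamma_j$ by at most $C|w|L^{-1/2}$. Hence the conditional law of $\Delta^j_k$ is within
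$$CL^{-1/12}+C\big(s(a)+s(a+L)\big)L^{-1/2}$$
of $\gamma_j$. Successive maximal couplings and (6) give the first claim when $W=0$.

In general, let $\theta^*$ be the fractional part of $\theta+W_0$. It is uniform on $Q_1$ and independent of $(X,W)$. Up to a vector that does not depend on $t$,
$$O_t=\lfloor\theta^*+S_t\rfloor+w_t+\xi_t,\qquad w_t\in\mathbb Z^d,\quad|w_t|\le|W_t|+\sqrt d .$$
Given $(X,W,\theta)$, couple $w_t+\xi_t$ maximally with a copy $\xi_t^*$ of $\xi_t$, independently for different $t$. When $L$ divides $t$, the coupling fails with probability at most
$$E\min(1,C|w_t|L^{-1/3})\le CL^{-\alpha/3}.$$
Since $\xi^*$ is independent of $(X,\theta^*)$, this reduces the first claim to the case $W=0$.

For the second claim, the independence of the $Z_k$ gives
$$n_j\mathcal T(\Delta^j)\le\sum_k\big[H(\Delta^j_k\mid Z_k)+H(Z_k\mid\Delta^j_k)\big].$$
Suppose that $\mathbb Z^d$-valued variables $\zeta,\zeta'$ differ with probability $\epsilon$. Given $\zeta'$, describe whether they differ, and if they do, encode $\zeta$ with weights proportional to $(e+|w|)^{-d-1}$. The Cauchy–Schwarz inequality gives
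$$H(\zeta\mid\zeta')\le C\big(\epsilon\,E\log^2(e+|\zeta|)\big)^{1/2}.$$
The averages over $k$ of $E|\Delta^j_k|$ and $E|Z_k|$ are at most $C2^j$, and $\log^2(e+x)$ is concave. Thus $\mathcal T(\Delta^j)\le C(j+1)2^{-cj/2}$, which suffices after decreasing $c$. ∎

Now consider two tracks, the second marked by primes. Call a dyadic subinterval of $(0,N]$ *good* if $O$ and $O'$ have equal increments across it and across each of its dyadic ancestors. By induction from the top, $O_t-O'_t=O_0-O'_0$ at both endpoints of a good interval. Put
$$D_t=(\theta+T_t)-(\theta'+T'_t)-(O_0-O'_0)\ \in G. \tag{7}$$

**Lemma 4** *For each $j_0\le J$ there is a coupling of $\Delta^{j_0}$ and $\Delta'^{\,j_0}$ under which, for $j_0\le j\le J$, the expected fraction of intervals of length $2^j$ that are not good is at most $C2^{-cj}$. Under any extension of this coupling to the tracks and their noise,*
$$\frac1N\sum_{t=1}^NP\{|D_t|>C2^j\}\le C2^{-cj}\qquad(j_0\le j\le J). \tag{8}$$

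**Proof:** Couple $\Delta^J$ and $\Delta'^J$ maximally. By Lemma 3 they differ with probability at most $C2^{-cJ}$.

To pass from level $j+1$ to level $j$, apply Lemma 2 to $V_k=(\Delta^j_{2k-1},\Delta^j_{2k})$, with $\pi$ the sum of the two entries. We have $\mathcal T(V)\le2\mathcal T(\Delta^j)$, and on average the laws of $V_k$ and $V_k'$ are within $C2^{-cj}$ of $\gamma_j\otimes\gamma_j$. The expected fraction of new failures is therefore at most $C2^{-cj}$. Summing over levels gives the first claim.

If $(a,a+2^j]$ is good, then $|D_a|\le Cs(a)$. The steps of both tracks are bounded. So if also $v(a)\le2j$, then $|D_t|\le C2^j$ throughout the interval. The condition $v(a)\le2j$ fails for at most a fraction $2^{-j}$ of the intervals, and (8) follows. ∎

Fix $j_0$ and take such a coupling for each $J$. Shift it by a time uniform on $\{1,\ldots,N\}$, setting $D=0$ outside $[0,N]$. By (8) the resulting laws are tight. Any weak limit point as $J\to\infty$ is a stationary joining of the two tracks with a $G$-valued process $D$ such that
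$$\Gamma_i-\Gamma'_i=D_i-D_{i-1},\qquad E|D_0|^\beta<\infty\ \text{ for some }\beta>0. \tag{9}$$
We call it a *stationary limit* of the couplings.

### 4.4 Repairing an Approximate Code

**Proposition 1** *Let $(X,W^r,Y^r)$, $r\ge1$, be tracks over $(X,f)$ with common constants $\alpha,M$ and with steps $\Gamma^r$, where $Y^r$ takes values in the alphabet of $Y$. Suppose that*
$$(Y^r_i,\Gamma^r_i)_{i}\Rightarrow(Y_i,g(\tau^iY))_{i}\qquad\text{and}\qquad h(Y^r)\to h(Y).$$
*Then for each $\epsilon>0$ and all large $r$ there is a stationary joining of the $r$th track with $(Y,g)$ that satisfies (9) and*
$$P\{Y^r_0\ne Y_0\ \text{ or }\ |D_0|>\epsilon\}<\epsilon .$$

**Proof:** The hypotheses are preserved when the last $d_2$ coordinates are multiplied by a large constant. It is therefore enough to obtain $Y_0^r=Y_0$ and $D_0\in\{0\}^{d_1}\times[-2,2]^{d_2}$ with probability greater than $1-\epsilon$.

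Let $L=2^{j_0}$ be large, let $\ell=\lfloor L^{3/4}\rfloor$, and let $n=N/L$. Consider first the track $(Y,g)$. In the block $(a,a+L]$, where $a=(k-1)L$, call the first and last $\ell$ places *buffers*. Let $K_k=Y_{a+\ell+1}^{a+L-\ell}$ be the word between them, and define
$$R_k=\lfloor\theta+T_{a+2\ell}\rfloor-O_a,\qquad V_k=(K_k,R_k,\Delta^{j_0}_k).$$
Let $\bar V_k=(K_k,\bar R_k,\bar\Delta_k)$ be the same triple computed with $\xi=0$. The process $\bar V$ is finite valued. It is stationary because the fractional part of $\theta+T_L$ is uniform and independent of $Y$. Define $V^r$ and $\bar V^r$ in the same way from $(Y^r,\Gamma^r)$.

*Step 1: the blocks are nearly independent.* We claim that
$$\frac1n\sum_kH(V_k)-h(\bar V)\le\rho_L, \tag{10}$$
where $\rho_L$ does not depend on $J$ and tends to zero as $L\to\infty$. Let $\eta_\ell$ be the differential entropy of $\varphi_\ell$.

By (R1), $R_k$ equals the sum of the steps in the first buffer, plus a $\mathbb Z^d$-valued function of $K_k$, plus an error of size at most $Cs(a)$. The same is true of $\Delta_k^{j_0}-R_k$, with the second buffer and $s(a+L)$.

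For a $\mathbb Z^d$-valued $\zeta$ and an independent $\chi$ uniform on the unit cube, $H(\zeta)\le-E\log\varphi_\ell(\zeta+\chi)$. If $\zeta$ is within $Cs$ of a sum of $\ell$ consecutive steps, then by (R2) the right side is at most $\eta_\ell+o(1)+C(s/\sqrt\ell+s^2/\ell)$. Since $L^{2/3}=o(\ell)$, inequality (6) gives
$$\frac1n\sum_kH(V_k)\le H(K_1)+2\eta_\ell+o(1). \tag{11}$$

For the lower bound, suppose that $\zeta$ has a mass function $\nu$ on $\mathbb Z^d$ with
$$\nu(w)\le\varphi_\ell(w-z)+\epsilon_\ell\,\ell^{-d/2}\quad\text{for all }w .$$
Let $\mathcal Z\sim\mathcal N(0,\Sigma)$ have density $\varphi$. For fixed $t>0$, sum this bound over those $w$ with $\ell^{d/2}\nu(w)>t$. Comparison with a Riemann sum gives, uniformly in $z$,
$$P\{\ell^{d/2}\nu(\zeta)>t\}\le P\{\varphi(\mathcal Z)>t\}+o(1).$$
As $\ell^{d/2}\nu$ is uniformly bounded, Fatou's lemma yields $H(\zeta)=-E\log\nu(\zeta)\ge\eta_\ell-o(1)$.

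Now reveal $K_1,\ldots,K_m$, and then $\bar R_1,\bar\Delta_1,\bar R_2,\bar\Delta_2,\ldots$ in order. By (R3), each $K_k$ contributes entropy at least $H(K_1)-o(1)$. For $\bar R_k$, condition on $\theta$ and on all symbols outside the first buffer of block $k$. These determine everything revealed earlier. By (R4) and the preceding paragraph, the conditional entropy of $\bar R_k$ is at least $\eta_\ell-o(1)$. The second buffer gives the same bound for $\bar\Delta_k$. Hence
$$h(\bar V)\ge H(K_1)+2\eta_\ell-o(1),$$
which together with (11) proves (10).

*Step 2: the same holds for the approximations.* Fix $L$ and let $r\to\infty$. The variables $\bar V^r_k$ lie in a fixed finite set. Because of $\theta$, the integer parts defining $\bar V$ are almost surely continuous functions of the steps in $G$. Thus the finite dimensional laws of $(Y^r,\bar V^r)$ converge to those of $(Y,\bar V)$.

Couple $\bar V_k^r$ and $\bar V_k$ maximally and add the same noise to both. Record the pair when they differ, and record nothing otherwise. The record has entropy tending to zero, and together with $V_k$ it determines $V_k^r$. Therefore, uniformly in $k$ and $J$,
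$$d_{TV}(V_k^r,V_k)\to0,\qquad H(V_k^r)\le H(V_k)+o(1). \tag{12}$$

Let $\mathbf Y$ and $\mathbf Y^r$ be the processes of successive $L$-blocks of symbols. Given all of $Y$, the vector $\bar V_1^m$ takes at most $(2m+1)^d$ values as $\theta$ varies. By (4), $h(\mathbf Y,\bar V)=Lh(Y)$. Also by (4), conditional entropy rates are upper semicontinuous. It follows that
$$\liminf_rh(\bar V^r)\ge\liminf_r\big[Lh(Y^r)-h(\mathbf Y^r\mid\bar V^r)\big]\ge Lh(Y)-h(\mathbf Y\mid\bar V)=h(\bar V).$$
Conditioning on the noise shows that $H(V)\ge nh(\bar V)$ and $H(V^r)\ge nh(\bar V^r)$. With (10) and (12) we obtain, uniformly in $J$,
$$\mathcal T(V)\le\rho_L,\qquad\mathcal T(V^r)\le\rho_L+o(1). \tag{13}$$

*Step 3: the coupling.* Couple the increments at level $j_0$ by Lemma 4. Extend the coupling to $V^r$ and $V$ by Lemma 2, with $\pi$ the last entry of the triple. Then sample each track and its noise conditionally on its own vector. By (12) and (13), the expected fraction of blocks that are not good, or on which $V^r_k\ne V_k$, is at most $CL^{-c}+2\sqrt{\rho_L}+o(1)$.

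On every other block the symbols between the buffers agree. The equality $R_k^r=R_k$ and (7) show that all coordinates of $D_{a+2\ell}$ lie in $(-1,1)$.

Take $L$ so large that $\sum_{i>\ell}\omega_i<1/4$. For the track $(Y,g)$, each sum $T_t-T_{a+2\ell}$ with $a+2\ell<t\le a+L-\ell$ is then at distance less than $1/4$ from a fixed function of $K_k$ and $t-a$. This is an open condition on the block. By weak convergence it holds for the $r$th track with probability $1-o(1)$. When it does, and the words agree, $|D_t-D_{a+2\ell}|<1/2$. As $D$ is $G$-valued, $D_t$ lies in the closed set $\{0\}^{d_1}\times[-2,2]^{d_2}$.

In a stationary limit, the required event thus fails with probability at most
$$CL^{-c}+2\sqrt{\rho_L}+3\ell/L+o(1).$$
Choose $L$ large, and then $r$ large. ∎

### 4.5 Copying a Joining

Let $\mathcal J_0$ be the set of ergodic laws of processes $(X,Y,U)$ that have the prescribed $X$ and $Y$ marginals, satisfy (5), and have $U_i\in G$ and $E|U_0|^\alpha<\infty$ for some $\alpha>0$.

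The next lemma is a variant of the copying lemmas of Ornstein theory. It uses the strong Rokhlin lemma; see [18].

**Lemma A** *If $X$ is an aperiodic ergodic finite valued process and $n\ge2$, there is an event $F$, independent of $X_1^n$, such that $F,\tau F,\ldots,\tau^{n-1}F$ are disjoint and have total probability at least $1-1/n$.*

**Lemma 5** *Let $h(X)\ge h(Y)$ and $\lambda\in\mathcal J_0$. There are stationary codings $(Y^n,W^n)$ of $X$ that form tracks with common constants and satisfy $(X,Y^n,W^n)\Rightarrow\lambda$ and $h(Y^n)\to h(Y)$.*

**Proof:** For each word $x\in\mathcal A^n$ of positive probability, independently draw $\Phi(x)=(y(x),u(x))$ from the law of $(Y_1^n,U_1^n)$ given $X_1^n=x$. Averaged over $\Phi$, the block $(X_1^n,\Phi(X_1^n))$ has the law prescribed by $\lambda$.

Let $\psi$ be a $\lambda$-integrable function of finitely many coordinates. By the $L^1$ ergodic theorem, its average along this block has a conditional expectation given $\Phi$ that tends to $\int\psi\,d\lambda$ in probability. We apply this to $|U_0|^\alpha$ and to a countable convergence determining family of bounded continuous functions.

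Let $H_n$ be the entropy of $y(X_1^n)$ for fixed $\Phi$. Write $P_X$ and $P_Y$ for the $n$-block laws of the sources. Given that $y(x)=y$, the expected total probability of the words mapped to $y$ is at most $P_X(x)+P_Y(y)$. Jensen's inequality and the Shannon–McMillan theorem give
$$EH_n\ge-E\log\big(P_X(X_1^n)+P_Y(Y_1^n)\big)=nh(Y)+o(n).$$
On the other hand, subadditivity and concavity of entropy bound $H_n/n$ by $H(Y_1^k)/k+o(1)$ in probability, for every $k$. Since $H_n/n$ is bounded, it tends to $h(Y)$ in probability. We may therefore fix deterministic maps $\Phi=\Phi_n$ along which all these quantities converge.

By (R2) the process $X$ is aperiodic. Take $F$ from Lemma A. Whenever $\tau^aX\in F$, apply $\Phi_n$ to $X_{a+1}^{a+n}$. For $1\le i\le n$ set $Y^n_{a+i}=y_i$, and let $W^n_{a+i}$ be $u_i$ with each coordinate truncated at $\pm\min(i,n-i)$. At all remaining times use a fixed letter and set $W^n=0$.

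The increments of $U$ are bounded by (5), so those of $W^n$ are bounded uniformly in $n$. So is $E|W_0^n|^\alpha$. The moment bound also shows that truncation affects a vanishing fraction of times. Hence $(X,Y^n,W^n)\Rightarrow\lambda$.

The process $\iota$ that records visits to $F$ has entropy rate $o(1)$. Describing $X$ block by block gives
$$h(X\mid Y^n,\iota)\le\frac{H(X_1^n)-H_n+\log|\mathcal A|}{n}.$$
Since $h(X)\le h(Y^n)+h(\iota)+h(X\mid Y^n,\iota)$, we get $\liminf h(Y^n)\ge h(Y)$. Upper semicontinuity of entropy gives the reverse bound. ∎

### 4.6 Construction of the Code

**Proof of Theorem 4:** Apply (9) to the two sources, with $j_0=0$, and pass to an ergodic component. Ergodic marginals are unchanged in almost every component, so $\mathcal J_0$ is not empty.

Let $\mathcal J$ be the weak closure of $\mathcal J_0$. It is a Polish space. Its elements are stationary, have the correct marginals, and satisfy (5). Define the open sets
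$$\mathcal O_m=\big\{\lambda\in\mathcal J:\ \lambda\{Y_0\ne F(X_{-k}^k)\}<1/m\ \text{ for some }k,F\big\}.$$
To show that $\mathcal O_m$ is dense, it suffices to approximate each $\lambda\in\mathcal J_0$.

Take the tracks of Lemma 5. By (5) and the continuity of $f$, they satisfy the hypotheses of Proposition 1. We obtain joinings $(X,Y^n,W^n,Y,D)$ in which $P\{Y_0^n\ne Y_0\}\to0$ and $D_0\to0$ in probability. The marginals $(X,Y^n,W^n)$ and $Y$ are ergodic, so we may pass to ergodic components that retain these properties and (9).

By (9), the process $(X,Y,W^n+D)$ satisfies (5), and its law belongs to $\mathcal J_0$. These laws converge to $\lambda$. They eventually lie in $\mathcal O_m$, because $Y_0^n$ is a measurable function of $X$ and can be approximated by functions of finitely many coordinates.

By Baire's theorem, $Y$ is a stationary coding of $X$ for a residual set of laws in $\mathcal J$. If both sources are regular and their entropies agree, we may interchange them and replace $U$ by $-U$. Then $X$ is also a coding of $Y$ on a residual set, and the two sets intersect. Lemma 1 completes the proof. ∎

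### 4.7 Memoryless Sources

We use the following results of Zhai [25] and Stone [23], respectively.

**Theorem B** *Let $S_n$ be a sum of bounded i.i.d. vectors with mean $\mu$ and positive definite covariance $\Sigma$.*

*(i) $S_n$ can be coupled to $\mathcal N(n\mu,n\Sigma)$ with expected distance at most $C(1+\log n)$.*

*(ii) If the steps lie in $G$ and the differences of their possible values generate a dense subgroup of $G$, then for each $\delta>0$, uniformly in $v\in G$,*
$$P\{S_n\in v+Q_\delta\}=\delta^{d_2}\varphi_n(v)+o(n^{-d/2}).$$

**Proof of Theorem 1:** Assume (3). Subtract a point of $\Lambda_g$ from $f$ and $g$, so that both take values in $G=\Lambda_g-\Lambda_g$. If $G=\{0\}$, the claims are the theorems of Sinai and Ornstein.

Otherwise, restrict to the linear span of $G$ and choose coordinates in which $G=\mathbb Z^{d_1}\times\mathbb R^{d_2}$. The common covariance is then positive definite. By Theorem B, $(X,f)$ is admissible and $(Y,g)$ is regular. If $\Lambda_f=\Lambda_g$, both are regular. Theorem 4 gives the codes.

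Conversely, suppose that (2) holds. Stationary coding cannot increase entropy. The difference of the walks is tight, so the law of large numbers and the central limit theorem show that the means and covariances agree.

Fix $b\in\Lambda_g$, and let $\chi$ be a character of $\mathbb R^d$ that is trivial on $\Lambda_g-b$. Put $\zeta_i=\chi(f(X_i)-b)$ and $\psi=\chi\circ u$. Then
$$\zeta_1\cdots\zeta_{2m}=\psi(\tau^{2m}X)\,\overline{\psi(X)} .$$
Resample $X_m$. The left side changes in modulus by $|\zeta_m-\zeta_m'|$, whose law does not depend on $m$. The change in the right side tends to zero in probability, since $\psi$ can be approximated by functions of finitely many coordinates. Hence $\zeta_1$ is constant.

Thus $\psi$ is an eigenfunction of a mixing transformation, and $\zeta_1=1$. A closed subgroup is the intersection of the kernels of the characters that are trivial on it, so $\Lambda_f\subseteq\Lambda_g$. For an isomorphism, apply the same argument to the inverse code. ∎

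### 4.8 Individual Sequences

**Proof of Theorem 2:** Let $\phi$ be a sum-preserving code. Choose finite window functions $F_r$ that differ from $\phi(X)_0$ with probability less than $2^{-r}$. Slide $F_r$ along $\mathbf x$ to obtain a sequence $\mathbf y^r$.

The word frequencies of $\mathbf x$ are those of $X$. Hence the $\mathbf y^r$ form a Cauchy sequence in the pseudometric $\overline{\mathrm{dens}}\{i:y_i\ne y'_i\}$. They have a limit $\mathbf y$, obtained by following $\mathbf y^1,\mathbf y^2,\ldots$ on successive intervals of rapidly increasing length.

The joint word frequencies of $(\mathbf x,\mathbf y)$ are the limits of those of $(\mathbf x,\mathbf y^r)$, and so equal the probabilities for $(X,\phi(X))$. Thus $\mathbf y$ is memoryless with law $q$ and is decodable from $\mathbf x$. The density in (1) equals
$$P\{|u(\tau^mX)-u(X)|>r\}\le2P\{|u(X)|>r/2\},$$
so (1) holds. If $\phi$ is invertible, finite window approximations of $\phi^{-1}$ show that $\mathbf x$ is decodable from $\mathbf y$.

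Conversely, given $\mathbf y$, let $(X,Y)$ be a weak limit point of the empirical laws of $(\mathbf x,\mathbf y)$. Decodability makes $Y$ a stationary coding of $X$, and mutual decodability makes the coding invertible. Condition (1) makes the difference of the walks tight. Apply Lemma 1 and Theorem 1. ∎

### 4.9 Gibbs Sources

After recoding, we may assume that the subshift is defined by allowed pairs of letters. After adding a Hölder coboundary, we may assume that $f$ depends only on the past [3, Lemma 1.6]. Neither change affects Theorem 3.

The pasts $\mathbf X_n=X_{-\infty}^n$ form a Markov chain on a compact space $\Omega$. An allowed letter $a$ follows $x\in\Omega$ with probability $e^{\vartheta(xa)}$, where $\vartheta$ is Hölder. Write $E_x$ and $P_x$ for conditioning on $\mathbf X_0=x$. For the following facts see [3] and the limit theorems of Guivarc'h and Hardy [9], also treated in [11, 12].

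**Theorem C** *For a non-lattice Gibbs source $\sigma^2>0$, and the following hold uniformly in $x\in\Omega$ and $v\in\mathbb R$.*

*(i) The process is $\psi$-mixing, $E_x(S_n-n\mu)^2\le Cn$, and $E_xF(\mathbf X_n)\to EF(\mathbf X_0)$ for continuous $F$.*

*(ii) $\big|P_x\{S_n\le v\}-\int_{-\infty}^v\varphi_n\big|\le Cn^{-1/2}$.*

*(iii) For continuous, compactly supported $F$ on $\Omega\times\mathbb R$,*
$$E_xF(\mathbf X_n,S_n-v)=\varphi_n(v)\int EF(\mathbf X_0,s)\,ds+o(n^{-1/2}).$$

**Proof of Theorem 3:** Necessity follows as in Theorem 1. For sufficiency we check that a non-lattice Gibbs source is regular with $G=\mathbb R$.

Hölder continuity gives (R1), and $\psi$-mixing gives (R3). By (i) and (ii), the quantile coupling of $S_n$ with its Gaussian approximation has expected error at most
$$\int C\min(n^{-1/2},nv^{-2})\,dv\le Cn^{1/4}.$$
This gives (R2).

For (R4), condition on the past $x$ and on the future $w=X_{\ell+1}^\infty$. Let $\Omega_w$ be the open and closed set of pasts that may precede the first letter of $w$, and fix $y^*\in\Omega_w$. For $y\in\Omega_w$ put
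$$\psi_w(y)=\exp\sum_{k\ge1}\big[\vartheta(yw_1^k)-\vartheta(y^*w_1^k)\big],\qquad b_w(y)=\sum_{k=1}^{t-\ell}\big[f(yw_1^k)-f(y^*w_1^k)\big].$$
Set both functions equal to zero off $\Omega_w$. By Bayes' rule, the conditional law of $X_1^\ell$ has density $\psi_w(\mathbf X_\ell)/E_x\psi_w(\mathbf X_\ell)$ with respect to $P_x$. Moreover $S_t=S_\ell+b_w(\mathbf X_\ell)+z$, where $z$ is determined by $w$ and $t-\ell$.

By Hölder continuity, the functions $\psi_w$ and $b_w$ are uniformly bounded and equicontinuous, and $E\psi_w(\mathbf X_0)$ is bounded away from zero. Let $\chi\ge I_{[0,\delta]}$ be continuous and compactly supported. The functions
$$F(y,s)=\psi_w(y)\,\chi(s+b_w(y))$$
form a relatively compact family with a common compact support. Hence (iii) holds uniformly over them, as does the convergence in (i) over the $\psi_w$. Consequently
$$P(S_t\in[v,v+\delta)\mid x,w)\le\varphi_\ell(v-z)\int\chi+o(\ell^{-1/2})$$
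uniformly in $x,w,v$. Letting $\int\chi$ decrease to $\delta$ gives (R4), and Theorem 4 applies.

For the last assertion, note that a non-lattice Gibbs source has positive entropy. Choose a probability vector with that entropy on at least three letters. Choose a step function whose values include $0$, $1$ and $\sqrt2$, and rescale it affinely to match the mean and variance. The result is a memoryless source with $\Lambda=\mathbb R$ and the same three invariants. ∎
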